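# How Many Experts Does It Take to Match Offline Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-David, Kushilevitz and Mansour observed that an off-line learner on $n$ instances amounts to $n!$ on-line experts, one for each ordering. We study how far this number can be reduced, for deterministic learners and boolean classes whose worst-sequence mistake bound is at most $k$.

If the expert is selected from the ordering alone, little can be saved. For $k=6$, some classes require $n!/2^{O(n)}$ experts to keep the bound. For every large fixed $k$, some classes incur $\Omega(k^2)$ mistakes unless there are $n^{\Omega(n)}$ experts.

If the expert is selected gradually, through yes/no questions about the ordering, then $O(k^2)$ questions give at most $(2+o(1))k$ mistakes for every class and every $n$. Our main example shows that the factor 2 is optimal. For fixed $\eta>0$ and large fixed $k$, making fewer than $(2-\eta)k$ mistakes can require $\Omega(\log n)$ questions.

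**Keywords:** On-Line Learning, Transductive Learning, Mistake-Bound, Experts, Rank of Trees

## 1. Introduction

In the mistake-bound model (Littlestone, 1988), a learner predicts the labels that an unknown concept from a class $\mathcal C$ gives to a sequence of instances. Ben-David, Kushilevitz and Mansour (1997) asked what it gains from seeing the unlabeled sequence beforehand. They compared the on-line mistake bound $M_{\text{on-line}}(\mathcal C)$ with the bound $M_{\text{worst}}(\mathcal C)$ of such an *off-line*, or *transductive*, learner on its worst sequence, and proved that $M_{\text{worst}}=\Omega(\sqrt{\log M_{\text{on-line}}})$. This was improved by Hanneke, Moran and Shafer (2023). The largest gap is now known to be quadratic (Chase, Hanneke, Moran & Shafer, 2025).

The introduction of the 1997 paper also suggests an approach that it then sets aside. Each ordering of the $n$ instances defines an on-line *expert*, and the expert of the true ordering makes at most $M_{\text{worst}}$ mistakes. An on-line learner could try to track that expert, but $n!$ experts are too many for the usual bounds to help. We ask whether a much smaller family can do the same work.

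Suppose that there are only $2^b$ experts. One of them may be selected at three different times.

- *Before* learning: the selection depends on the ordering, and must serve every target. This is how the $n!$ experts are selected.
- *During* learning: the learner asks up to $b$ yes/no questions about the ordering, at moments of its choice.
- *After* learning: the best expert is selected in hindsight, for the given ordering and target.

Denote the resulting mistake bounds by $M^b_{\text{before}}$, $M^b_{\text{during}}$ and $M^b_{\text{after}}$. The table gives their largest values over all classes with $M_{\text{worst}}\le k$, as $k\to\infty$. Here $b$ is any function of $k$ alone with $b\ge 3k^2$.

| Measure | Largest value | Upper bound | Lower bound |
|---|---|---|---|
| $M^b_{\text{before}}$ | $\Theta(k^2)$ | Chase et al. (2025) | Corollary 1 |
| $M^b_{\text{during}}$ | $(2\pm o(1))k$ | Theorem 3 | Theorem 4 |
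| $M^b_{\text{after}}$ | $(1\pm o(1))k$ | Theorem 3 | Theorem 4 |

The first lower bound persists up to $b=\delta_k\, n\log n$, for some $\delta_k>0$ and all large $n$. Thus a constant fraction of the bits of the ordering may be almost useless. We also construct classes with $M_{\text{worst}}=6$ for which attaining this bound takes $\log n!-O(n)$ bits in advance.

Questions asked during learning are far more effective. Every class can be learned with at most $2k+\log k+3$ mistakes and $O(k^2)$ questions, and this order of the number of questions is necessary. The factor 2 marks a threshold. For a fixed factor in $[1,2)$ and large fixed $k$, the hardest classes require $\Theta(\log n)$ questions.

The general bounds that follow directly from earlier work all grow with $n$. They are $\lceil\log n!\rceil$ bits before learning, $O(k^2\log n)$ questions during learning (Claim 2 below), and $O(k\log n)$ bits after learning, with one expert per concept. The expert families of Ben-David, Pál and Shalev-Shwartz (2009) also grow with the length of the sequence. Other forms of partial knowledge have been studied, including a fallible forecast of the sequence (Raman & Tewari, 2024) and knowledge of the set of instances only (Hanneke & Shaeiri, 2026). Counting bits of information about the future comes from the advice complexity of on-line algorithms (Dobrev, Královič & Pardubská, 2008). In our first two models these bits concern only the ordering, and never unseen labels.

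We use two ideas of Chase et al. (2025). Lemma 3 adapts their adversary, and the class of Section 5.2 uses their principle that a sparse encoding is cheap to predict. The rank and degree of Section 3.2 are finite analogues of those in model theory (Morley, 1965; Shelah, 1990).

Section 2 defines the measures, and Section 3 develops the tools on trees. Section 4 gives the lower bounds for selection in advance. Section 5 gives the algorithm with few questions and the matching example.

## 2. The Model

### 2.1. Basic Definitions

Let $S$ be a set of $n$ instances and $\mathcal C\subseteq\{0,1\}^S$ a nonempty class. All algorithms are deterministic, know $S$ and $\mathcal C$, and have unlimited computing power. Logarithms are in base 2, and $[m]=\{1,\dots,m\}$.

An *on-line algorithm*, or *expert*, maps the labeled instances seen so far and the current instance to a prediction. Let $M(\mathcal A,\tau,c)$ be the number of mistakes of $\mathcal A$ on a sequence $\tau$ of distinct instances labeled by $c$. With $\sigma$ ranging over orderings of $S$ and $c$ over $\mathcal C$, put

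$$M(\tau,\mathcal C)=\min_{\mathcal A}\max_c M(\mathcal A,\tau,c),\qquad M_{\text{worst}}(\mathcal C)=\max_\sigma M(\sigma,\mathcal C),$$

$$M_{\text{on-line}}(\mathcal C)=\min_{\mathcal A}\max_{\sigma,c}M(\mathcal A,\sigma,c).$$

For an integer $b\ge0$, with $\mathcal E$ ranging over nonempty families of at most $2^b$ experts, put

$$M^b_{\text{before}}(\mathcal C)=\min_{\mathcal E}\max_\sigma\min_{\mathcal A\in\mathcal E}\max_c M(\mathcal A,\sigma,c),$$

$$M^b_{\text{after}}(\mathcal C)=\min_{\mathcal E}\max_\sigma\max_c\min_{\mathcal A\in\mathcal E} M(\mathcal A,\sigma,c).$$

A learner asks a *question* by naming a set of orderings, and is told whether $\sigma$ belongs to it. Let $M^b_{\text{during}}(\mathcal C)$ be the best mistake bound of an on-line learner that asks at most $b$ questions in every run.

**LEMMA 1** *For every class, $M^b_{\text{after}}\le M^b_{\text{during}}\le M^b_{\text{before}}\le M_{\text{on-line}}$ and $M_{\text{worst}}\le M^b_{\text{during}}$.*

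**Proof:** Supplying a fixed string of $b$ answers turns a questioning learner into an expert, whose predictions on impossible runs we define arbitrarily. Every real run is a run of one of these $2^b$ experts. This gives the first inequality. For the second, ask for the name of the expert at the start. For the third, use a single expert. For the last, note that an off-line learner can answer its own questions. ■

### 2.2. Relations to Known Bounds

**FACT 1** (Littlestone & Warmuth, 1994) *Given $E$ experts, the Weighted Majority algorithm makes at most $3(m+\log E)$ mistakes on any sequence on which some expert makes at most $m$.*

**FACT 2** (Chase et al., 2025) *Every class satisfies $M_{\text{on-line}}=O(M_{\text{worst}}^2)$. For every $d$, there is a class on finitely many instances with $M_{\text{on-line}}=d$ and $M_{\text{worst}}=O(\sqrt d)$.*

The following is immediate from Fact 1.

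**CLAIM 1** *For every class, $M_{\text{on-line}}\le 3(M^b_{\text{after}}+b)$.*

The next claim is essentially the equivalence-query simulation of Ben-David et al. (1997, Section 2.2).

**CLAIM 2** *If $M_{\text{worst}}(\mathcal C)=k$, then $M^b_{\text{during}}(\mathcal C)=k$ for $b=(k+1)\lceil k\log(n+1)\rceil$.*

**Proof:** On a fixed ordering, the target is determined by the positions at which an optimal algorithm errs. Hence $|\mathcal C|\le(n+1)^k$. We may assume that the optimal algorithm for $\sigma$ always predicts a label consistent with some remaining concept. At the start and after each mistake, ask which concept would result if that algorithm never erred again, and predict according to this concept. ■

We also use the Chernoff bound $\Pr[X\le\mu/2]\le e^{-\mu/8}$ for a binomial variable $X$ of mean $\mu$, and the estimates $\binom r{\le r/4}\le2^{5r/6}$ and $\binom r{\le m}\le(er/m)^m$ for $1\le m\le r$.

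## 3. Labeled Trees

### 3.1. Rank of Trees

A *labeled tree* has an instance at each internal node, and each such node has two outgoing edges, marked 0 and 1. The tree is *shattered* if every branch is consistent with some concept. The instances on a branch of a shattered tree are distinct.

Now consider a rooted tree of arbitrary degree. An *$r$-skeleton* is a nonempty union of root-to-leaf paths in which each node has at most two children, and each path meets exactly $r$ nodes with two children. These nodes are the *forks*. An $r$-skeleton has $2^r$ leaves, and it contains an $r'$-skeleton for each $r'\le r$.

The *rank* of a tree is the largest $r$ for which it contains an $r$-skeleton. The rank of a node is that of the subtree below it. At most one child of a node has the same rank as the node.

For a sequence $\tau$, let $T^{\mathcal C}_\tau$ be the tree of all prefixes of the label strings that concepts of $\mathcal C$ give to $\tau$.

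**FACT 3** (Littlestone, 1988; Ben-David et al., 1997, Lemma 3 and Theorem 2) *$M_{\text{on-line}}(\mathcal C)$ is the largest depth of a shattered complete binary tree, and $M(\tau,\mathcal C)=\operatorname{rank}(T^{\mathcal C}_\tau)$.*

### 3.2. Wide Rank

In this subsection $k=M_{\text{worst}}(\mathcal C)\ge1$ and $N=2^{k+1}$.

A labeled tree with $m$ leaves *splits* a set $V\subseteq\mathcal C$ into $m$ parts, one for each branch. Call $V$ *0-wide* if it is nonempty. Call it *$(r+1)$-wide* if it can be split into $N$ parts that are all $r$-wide. By induction, a superset of an $r$-wide set is $r$-wide, and an $r$-wide set has at least $N^r$ members.

The *wide rank* $\rho(V)$ is the largest $r$ for which $V$ is $r$-wide, with $\rho(\emptyset)=-1$. For nonempty $V$, the *degree* $\deg(V)\ge1$ is the largest number of parts in a split of $V$ whose parts all have wide rank $\rho(V)$.

For an instance $x$ and a label $y$, let $V^y=\{c\in V:c(x)=y\}$, and put

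$$a_y(V,x)=\begin{cases}\deg(V^y)&\text{if }\rho(V^y)=\rho(V),\\0&\text{otherwise.}\end{cases}$$

**LEMMA 2** *For nonempty $V$, we have $a_0(V,x)+a_1(V,x)\le\deg(V)<N$.*

**Proof:** Given a split with at least $N$ parts of wide rank $\rho(V)$, merge sibling leaves until $N$ remain. This would make $V$ $(\rho(V)+1)$-wide. Hence $\deg(V)<N$.

If both $a_y$ are positive, join the two optimal splits under a root labeled $x$. If only $a_y$ is positive, apply the optimal split of $V^y$ to $V$, which can only enlarge its parts. ■

**LEMMA 3** *Let $h\ge N$. If a labeled tree of depth at most $h$ splits $D\subseteq\mathcal C$ into parts of size at most 1, then $|D|\le2(2h)^k$.*

**Proof:** Put $\varepsilon=1/(2h)$. Say that $x$ *cuts* $V$ if each label of $x$ is taken by at least $\varepsilon|V|$ members of $V$.

Every $V\subseteq D$ with $|V|\ge2$ is cut by some instance. To see this, descend the given tree, taking at each node the majority label in the whole of $V$. At most one member of $V$ agrees with this branch. Therefore the minority at some node has at least $(|V|-1)/h\ge\varepsilon|V|$ members.

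Suppose that $|D|>2\varepsilon^{-k}$. We grow a sequence $\tau$ together with an auxiliary binary tree whose leaves carry subsets of $D$. Initially $\tau$ is empty and the root carries $D$. A leaf is *active* if its depth is at most $k$.

In each round, take an active leaf and append to $\tau$ an instance $x$ that cuts its set. Then update every leaf that was active at the start of the round. If $x$ cuts its set, give it two children carrying the two sides. Otherwise, replace its set by the larger side.

Each round creates an internal node of depth at most $k$, so there are fewer than $N$ rounds. The set at an active leaf therefore always has size at least

$$\varepsilon^k(1-\varepsilon)^N|D|\ge\varepsilon^k|D|/2>1,$$

and the required $x$ exists. It is new, because the members of that set agree on all earlier instances of $\tau$. The process thus ends with a complete tree of depth $k+1$.

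An adversary can follow this construction along $\tau$. It contradicts the learner whenever its current set is cut, and otherwise gives the label of the larger side. This forces $k+1$ mistakes on any ordering that begins with $\tau$, a contradiction. ■

**LEMMA 4** $\rho(\mathcal C)\le k+\log k+3$.

**Proof:** Assume that $R=\rho(\mathcal C)\ge1$. Stacking the splits in the definition gives a shattered tree with $N^R$ leaves and depth at most $RN$. Choose one concept for each leaf. Lemma 3 gives $N^R\le2(2RN)^k$, and so

$$2^{(k+1)(R-k)}\le2(2R)^k\le(2R)^{k+1}.$$

Thus $R\le k+1+\log R$. Since $\log R\le R/2$ for $R\ge4$, we get $R\le\max\{4,2k+2\}\le4k$. Substituting this into the logarithm proves the lemma. ■

## 4. Selecting the Expert in Advance

### 4.1. An Example

We first show that, for attaining $M_{\text{worst}}$ exactly, the count $n!$ is optimal up to a factor of $2^{O(n)}$.

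**THEOREM 1** *For all large $n$, there is a class $\mathcal C$ on $n$ instances with $M_{\text{worst}}(\mathcal C)=6$ such that $M^b_{\text{before}}(\mathcal C)\le6$ implies $b\ge\log n!-O(n)$.*

**Proof:** We build on the class

$$\mathcal C_1=\{0000,\,0011,\,0010,\,0111,\,1000,\,1010,\,1100,\,1111\}$$

of Ben-David et al. (1997, Claim 3), which has $M_{\text{worst}}(\mathcal C_1)=2$. Name its coordinates $x,p,z,q$, in this order. Two further properties can be read from the list.

(a) Each of $p,z,q$ divides $\mathcal C_1$ into sets of sizes 5 and 3.

(b) The four concepts with $x=1$ are divided evenly by $p$, and the four with $x=0$ are divided evenly by $q$. Hence two more mistakes can be forced if $x$ has label 1 and $p$ comes next, or if $x$ has label 0 and $q$ comes next.

Take the largest $m$ with $2m^2+5m+1\le n$. The instances are $g_{i,v}$, $x_v$, $p_{uv}$, $q_{uv}$ and $z$, for $i\in[4]$ and $u,v\in[m]$. Any further instances are padding.

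An *address* consists of digits $a_1,\dots,a_5\in[m]$ with $a_5\equiv a_1+\dots+a_4\pmod m$. Any four digits determine the fifth. The *active* instances of the address are $x_{a_5},p_{a_1a_2},z,q_{a_3a_4}$. There is one concept for each address and each $f\in\mathcal C_1$. It equals 1 on the four instances $g_{i,a_i}$, equals $f$ on the active instances, and is 0 elsewhere.

*Six mistakes suffice.* Associate the digit $a_i$ with the instances $g_{i,v}$, the digit $a_5$ with the $x_v$, the digits $a_1,a_2$ with the $p_{uv}$, and the digits $a_3,a_4$ with the $q_{uv}$. No digit is associated with $z$. A digit becomes *known* when an associated instance receives label 1, or when the other four digits are known. An instance is *resolved* if its digits are known when it arrives.

On unresolved instances, predict 0. Each mistake makes a new digit known, so there are at most four such mistakes. On a resolved instance, the learner can tell whether it is active, and knows its label if it is not. It remains to treat the resolved active instances.

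Suppose that the first of these is $x_{a_5}$. No earlier $x_v$ had label 1, so the entire address is known. The learner can then read from $\sigma$ the order of the remaining active instances, and errs at most twice on them.

Otherwise, run the Halving algorithm for $\mathcal C_1$ on the resolved active instances. By (a), its first step either is a mistake and leaves three concepts, or is correct and leaves five. In both cases it errs at most twice in total.

*Many experts are needed.* Let $\Sigma$ consist of the following orderings. First come the groups $g_{i,1},\dots,g_{i,m}$ for $i=1,\dots,4$, and then $x_1,\dots,x_m$. Next come the $p_{uv}$ and $q_{uv}$ with $u,v\le m-2$, in any order that starts with a $p$ and alternates between the two kinds. The other instances follow in a fixed order, with $z$ last.

On any such ordering, an adversary can force one mistake in each group, whatever the earlier digits are. By (b), it can then force two more. Hence $M_{\text{worst}}(\mathcal C)=6$.

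Let $\mathcal A$ make at most six mistakes on some $\sigma\in\Sigma$ for every target. Fix an address with $a_1,\dots,a_4\le m-2$. We claim that $\mathcal A$ errs in each of the four groups. Otherwise, let $i$ be the first group without a mistake, so that $\mathcal A$ predicts 1 on $g_{i,a_i}$. An adversary can keep the earlier digits and choose the $i$th digit from $\{m-1,m\}$ so as to force mistakes on both $g_{i,a_i}$ and $g_{i,m-1}$. It then obtains at least $(i-1)+2+(4-i)+2=7$ mistakes, a contradiction.

So $\mathcal A$ reaches $x_{a_5}$ with at least four mistakes. By (b), it must predict 1 there if $p_{a_1a_2}$ precedes $q_{a_3a_4}$, and 0 otherwise. The history up to $x_{a_5}$ is the same for all orderings in $\Sigma$. Therefore $\mathcal A$ determines every comparison between a $p$ and a $q$ in the alternating part, and these comparisons determine $\sigma$.

Each expert thus serves at most one member of $\Sigma$. Since $(m-2)^2=n/2-O(\sqrt n)$, we obtain

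$$b\ge\log|\Sigma|=2\log\big(((m-2)^2)!\big)=\log n!-O(n).\qquad■$$

### 4.2. A General Construction

In Theorem 1, having too few experts is only shown to cost one mistake. We now show that any gap between the on-line and off-line bounds can be made to withstand $n^{\Omega(n)}$ experts. Disjoint copies of a fixed class would give only $2^{O(n)}$, so we use overlapping copies. The following lemma is a weak form of a result of Rödl and Šiňajová (1994).

**LEMMA 5** *Fix $s\ge2$. For all large $n$, there is a family of $s$-subsets of $[n]$, called blocks, such that two blocks share at most one point and every set of $\alpha=\lceil n^{1-1/(5s)}\rceil$ points contains a block.*

**Proof:** Draw $\lceil n^{5/4}\rceil$ independent uniform $s$-subsets. The expected number of pairs of draws sharing at least two points is $O(\sqrt n)$. With probability $1-o(1)$, there are at most $n$ such pairs.

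A given set of $\alpha$ points contains $(1+o(1))n^{21/20}$ draws in expectation. By the Chernoff bound and a union bound over at most $2^n$ sets, with probability $1-o(1)$ each such set contains more than $n$ draws. Delete one draw from each offending pair. ■

**THEOREM 2** *Let $\mathcal C_0$ be a class on $s\ge2$ instances with $M_{\text{on-line}}(\mathcal C_0)=d\ge1$, and let $\delta=1/(6s^22^s\log(4es))$. For all large $n$, there is a class $\mathcal C$ on $n$ instances such that*

$$M_{\text{worst}}(\mathcal C)\le M_{\text{worst}}(\mathcal C_0)+2,\qquad M_{\text{on-line}}(\mathcal C)\le d+2,$$

*and $M^b_{\text{before}}(\mathcal C)\ge d$ whenever $b\le\delta n\log n$.*

**Proof:** Identify each block of Lemma 5 with the domain of $\mathcal C_0$. A concept of $\mathcal C$ is a concept of $\mathcal C_0$ placed on one block and extended by zeros.

A learner can predict 0 until it has seen two labels 1, which identify the block. It then runs the appropriate optimal algorithm for $\mathcal C_0$ on that block, first supplying the labels already seen there, and predicts 0 outside the block. This proves both upper bounds.

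For the lower bound, fix a shattered complete tree of depth $d\le s$ for $\mathcal C_0$, and copy it to every block. We generate a random ordering by calling the following procedure on $[n]$. All of its choices other than the coin tosses follow a fixed rule.

*Arrange$(U)$:*

1. If $|U|<2\alpha$, output $U$ and return.
2. Select $t=\lfloor|U|/(2s)\rfloor$ disjoint blocks inside $U$. This can be done greedily, since at least $|U|/2\ge\alpha$ points stay uncovered. Place a pointer at the root of the tree of each selected block.
3. For $i=1,\dots,d$, let $U_i$ be the set of the $t$ instances under the pointers. Call Arrange$(U_i)$. After it returns, move each pointer to a child by a fresh fair coin.
4. Call Arrange$(U\setminus(U_1\cup\dots\cup U_d))$.

The sizes of the sets in the recursion do not depend on the coins. Hence neither does the total number $K$ of block selections.

To estimate $K$, consider the sum of $|U|\log|U|$ over the current sets. Dividing a set of size $u$ into its $d+1$ parts lowers this sum by

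$$dt\log\frac ut+(u-dt)\log\frac u{u-dt}\le dt\log(4s)+dt\log e,$$

where we used $t\ge u/(4s)$. The sum starts at $n\log n$ and ends at no more than $n\log(2\alpha)$. For large $n$, it follows that

$$K\ge\frac{n\log n}{6sd\log(4es)},\qquad\text{and so}\qquad K2^{-d}\ge\delta n\log n.$$

Now fix an expert $\mathcal A$, and consider the $i$th coin of a selected block $B$. Let $x$ be the instance under its pointer. The only instances of $B$ output before $x$ are the previous $i-1$ instances on the pointer's branch. Label these according to their coins, and label all other instances before $x$ by 0. Call the coin *successful* if it differs from the prediction of $\mathcal A$ on $x$ after this history.

That prediction is determined before the coin is tossed. Consequently the $Kd$ coins are successful independently, each with probability $1/2$. If all $d$ coins of one selection are successful, then a concept on $B$ consistent with the pointer's branch produces exactly these histories, and $\mathcal A$ errs $d$ times.

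Hence $\mathcal A$ makes fewer than $d$ mistakes on every target with probability at most $(1-2^{-d})^K\le e^{-\delta n\log n}$. By a union bound, some ordering defeats all $2^b$ experts. ■

Taking $\mathcal C_0$ from Fact 2 gives the following.

**COROLLARY 1** *For every large $k$ there is $\delta_k>0$ such that, for all large $n$, some class on $n$ instances has $M_{\text{worst}}\le k$ and $M^b_{\text{before}}=\Omega(k^2)$ for all $b\le\delta_k\, n\log n$. The constant in $\Omega(k^2)$ is absolute.*

## 5. $M^b_{\text{during}}(\mathcal C)$ vs. $M_{\text{worst}}(\mathcal C)$

### 5.1. A General Bound

**THEOREM 3** *Let $M_{\text{worst}}(\mathcal C)=k\ge1$. There is a learner that asks at most $b=\lfloor(k+1)(2k+\log k+4)\rfloor$ questions and, on every ordering $\sigma$ and every target, makes at most*

$$M(\sigma,\mathcal C)+k+\log k+3$$

*mistakes. For the same $b$, we have $M^b_{\text{after}}(\mathcal C)\le k+\log k+3$.*

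**Proof:** We first describe a rule that knows $\sigma$, and then implement it with few questions. Let $\mathcal B$ be an optimal off-line algorithm for $\sigma$, supplied with the true labels throughout. Let $V$ be the set of concepts consistent with the labels so far. On an instance $x$, write $a_y=a_y(V,x)$, and predict as follows.

- If both $a_0$ and $a_1$ are positive, follow $\mathcal B$.
- If exactly one $a_y$ is positive, predict $y$.
- If both are zero, predict 1.

End a *phase* after any step in which the prediction is wrong or $\rho(V)$ decreases. At most $\rho(\mathcal C)$ phases end with a decrease. If a phase ends with a mistake and no decrease, then $a_y>0$ for both the true label and the predicted one, so $\mathcal B$ has erred. There are therefore at most $M(\sigma,\mathcal C)+\rho(\mathcal C)$ mistakes and at most $k+\rho(\mathcal C)+1$ phases.

We claim that all the predictions of a phase are encoded by one integer $0\le\kappa<N$. The learner uses it as a counter:

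> If $\kappa<a_0$, predict 0. Otherwise, predict 1 and subtract $a_0$ from $\kappa$.

To define the initial value, continue along $\sigma$ from the start of the phase as though every prediction of the rule were correct. Stop just before the first step with $a_0=a_1=0$, or at the end of $\sigma$. Let $V_0,\dots,V_m$ be the successive sets of consistent concepts. They all have the same wide rank.

Put $\kappa_m=0$ and work backwards, with $a_0,a_1$ referring to step $i$. We maintain $\kappa_i<\deg(V_i)$ by Lemma 2.

- If the rule predicts 0 at step $i$, put $\kappa_{i-1}=\kappa_i$. Then $\kappa_{i-1}<\deg(V_i)=a_0\le\deg(V_{i-1})$.
- If it predicts 1, put $\kappa_{i-1}=a_0+\kappa_i$. Then $a_0\le\kappa_{i-1}<a_0+a_1\le\deg(V_{i-1})$.

Thus $\kappa_0<N$, and the counter started at $\kappa_0$ reproduces these $m$ predictions. It also predicts 1 at a step with $a_0=a_1=0$, and such a step ends the phase. The real run agrees with the hypothetical one until the phase ends. This proves the claim.

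Given the history, $\kappa_0$ is a function of $\sigma$. The learner obtains it with $\log N=k+1$ questions at the start of the phase. Lemma 4 now gives both bounds for this learner.

For selection in hindsight, replace $\mathcal B$ by the target itself. Every mistake then decreases $\rho(V)$, and the whole run is specified by $\rho(\mathcal C)+1$ initial counter values. Take one expert for each such list of values. There are $N^{\rho(\mathcal C)+1}\le2^b$ of them. ■

**Remark.** Theorem 3 and Claim 1 together give $M_{\text{on-line}}=O(k^2)$. So the approach through experts does reach the optimal quadratic bound, once the expert is allowed to depend on the labels. Conversely, Claim 1 shows that on the classes of Fact 2, a learner with $o(k^2)$ questions makes $\Omega(k^2)$ mistakes. The number of questions in Theorem 3 therefore has the optimal order.

### 5.2. The Factor Two Is Necessary

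The learner above pays once for the mistakes of $\mathcal B$ and once for the decreases of wide rank. We now construct a class for which both payments are unavoidable, although no fixed ordering extracts both from an off-line learner.

**THEOREM 4** *For every $\eta\in(0,1)$, every $k\ge k_0(\eta)$ and every $n\ge n_0(\eta,k)$, there is a class $\mathcal C$ on $n$ instances with $M_{\text{worst}}(\mathcal C)\le k$ such that, for all $b\le(\log n)/(2k)$,*

$$M^b_{\text{during}}(\mathcal C)\ge(2-\eta)k\qquad\text{and}\qquad M^b_{\text{after}}(\mathcal C)\ge(1-\eta)k.$$

A concept will consist of an address of $L$ digits, together with $L$ data bits stored at that address. The data instances of other addresses carry a sparse encoding of the same bits. In a fixed ordering, an address whose data come early is easy to predict. If its data come late, then most of the bits have already been revealed cheaply.

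**The class.** Let $t$ be a sufficiently large integer, $Y=\{0,1\}^t$ and $J=4^t$. Let $G$ be a positive multiple of $2^{tJ}$, and put $L=tG$. Let $h_1,\dots,h_G$ list all functions from $[J]$ to $Y$, each equally often.

Fix $W\ge2$. An *address* is a word in $[W]^L$. Divide its $L$ positions into $J$ consecutive *segments* of equal length. For addresses $v\ne w$, let $\operatorname{sep}(v,w)\in[J]$ be the first segment in which they differ.

There are two kinds of instances. The *prefix instances* are the nonempty words over $[W]$ of length at most $L$. The *data instances* are the triples $(v,\gamma,j)$, where $v$ is an address, $\gamma\in[G]$ is the *group*, and $j\in[t]$. In total there are at most $(L+2)W^L$ instances.

There is one concept for each address $w$ and each $y=(y_1,\dots,y_G)\in Y^G$. It gives label 1 to a prefix instance exactly when that word is a prefix of $w$. On data instances,

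$$c_{w,y}(v,\gamma,j)=\begin{cases}\text{the }j\text{th bit of }y_\gamma&\text{if }v=w,\\ \mathbf 1\big[\,y_\gamma=h_\gamma(\operatorname{sep}(v,w))\,\big]&\text{if }v\ne w.\end{cases}$$

We call the instances in the first case the *own* instances of $w$, and those in the second case *foreign*.

**LEMMA 6** *If $W>2L\cdot2^b+1$, then $M^b_{\text{after}}(\mathcal C)\ge L$ and $M^b_{\text{during}}(\mathcal C)\ge2L$.*

**Proof:** Consider at most $2^b$ experts. We may assume that each predicts 0 once it has made $2L$ mistakes, since this does not affect its first $2L$ mistakes.

We build $w$ and the beginning of $\sigma$ one digit at a time. Given the current prefix $u$ of $w$, append the instances $u1,\dots,uW$ to $\sigma$. If the first $W-1$ of them are labeled 0, each expert predicts 1 on at most $2L$ of these. Hence there is $a\le W-1$ such that all experts predict 0 on $ua$. Take $a$ as the next digit, so that all of them err. After $L$ rounds, every expert has made at least $L$ mistakes. This proves the first bound.

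For a questioning learner, apply this construction to its $2^b$ experts from Lemma 1. Continue $\sigma$ with the $L$ own instances of $w$, and then with all remaining instances. The ordering is now fixed. The run up to the first own instance does not depend on $y$, and it agrees with the run of one of the experts. It therefore contains at least $L$ mistakes. The own instances can be labeled arbitrarily, so a suitable $y$ forces $L$ more. ■

We turn to the off-line learner. Fix $\sigma$, and let $\sigma_P$ and $\sigma_D$ be its subsequences of prefix instances and data instances.

Say that a value $s\in Y$ is *tested* for $(w,\gamma)$ if some foreign instance $(v,\gamma,j)$ with $h_\gamma(\operatorname{sep}(v,w))=s$ precedes all own instances of $w$ in group $\gamma$. The group $\gamma$ is *covered* for $w$ if every value is tested. Call $w$ *late* if at most $G/t$ groups are uncovered for it, and *early* otherwise.

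**LEMMA 7** *The tree of all prefixes of early addresses has no $G$-skeleton.*

**Proof:** Suppose that it has one. Descend the skeleton, tossing a fair coin at each fork, and let $w$ be the address reached. Independently, choose $\gamma\in[G]$ uniformly.

Fix $s\in Y$. Call a fork *useful* if the position in which its two children differ lies in a segment $i$ with $h_\gamma(i)=s$.

First condition on the walk. Its $G$ forks have distinct positions, so they occupy at least $G/(L/J)=J/t$ segments. Since $h_\gamma$ is a uniformly random function, the number of these segments mapped to $s$ is binomial with mean at least $2^t/t$. For large $t$, the walk therefore meets fewer than $2t$ useful forks with probability at most $e^{-2^t/(8t)}\le4^{-t}$.

Next condition on $\gamma$ instead. At each fork, consider the addresses of the skeleton below it, and let $v$ be the one that owns the earliest instance of group $\gamma$. The walk turns away from $v$ with probability $1/2$, whatever its past. If it does so at a useful fork, then $h_\gamma(\operatorname{sep}(v,w))=s$, and that instance of $v$ precedes all own instances of $w$ in the group. So $s$ is tested. The probability of meeting $2t$ useful forks and turning away at none of the first $2t$ is at most $4^{-t}$.

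Summing over $s$, the group $\gamma$ is uncovered for $w$ with probability at most $2^t\cdot2\cdot4^{-t}\le1/t$. Some address of the skeleton is therefore late, a contradiction. ■

**LEMMA 8** *On $\sigma_P$, one algorithm makes at most $L$ mistakes on every target. Another makes at most $3G\log(2et)$ mistakes on every target with an early address.*

**Proof:** The first algorithm predicts 1 exactly on the prefixes of the longest word that it has seen labeled 1. Each mistake lengthens this word.

For the second, assume that early addresses exist. In the tree of Lemma 7, designate at each internal node one child of largest rank as *heavy*. A move to any other child lowers the rank. Hence each early address makes fewer than $G$ such moves.

Define an expert for each $\Lambda\subseteq[L]$ with $|\Lambda|\le G$. It holds a node $u$, initially the root. As long as $|u|<L$ and $|u|+1\notin\Lambda$, it moves to the heavy child. It predicts 1 exactly on the prefixes of $u$. When a proper extension of $u$ is labeled 1, it moves one step toward that word and resumes its heavy moves. If it leaves the tree, it behaves arbitrarily.

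Let $\Lambda$ be the set of positions at which the early target address $w$ takes a child that is not heavy. For this expert, $u$ is always a prefix of $w$, and each mistake takes it past a position of $\Lambda$. So it errs at most $G$ times. There are at most $(eL/G)^G=(et)^G$ experts, and Fact 1 gives the bound. ■

**LEMMA 9** *On $\sigma_D$, one algorithm makes at most $L+G$ mistakes on every target. Another makes at most $8G$ mistakes on every target with a late address.*

**Proof:** By Fact 3 it suffices to exclude large skeletons. We do so by giving short descriptions of their leaves.

The *relation* of an address $v$ to $w$ specifies whether $v=w$ and, if not, the value of $\operatorname{sep}(v,w)$. The relations of a list $v_1,\dots,v_m$ can be summarized in a short *record*. For each $i\in[J]$, store the least index $\ell$ such that $v_\ell$ agrees with $w$ on the first $i$ segments, or 0 if there is none. Then $v_j$ agrees with $w$ on these segments exactly when $1\le\ell\le j$ and $v_j$ agrees with $v_\ell$ on them. Thus the record and $v_1,\dots,v_j$ determine the relation of $v_j$. Lists of length at most $m$ have at most $(m+1)^J$ possible records.

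Since $G\ge2^{tJ}$, both $t$ and $J$ are at most $\log G$. For large $t$ we therefore have

$$\big((t+9)G+1\big)^J<2^G.\tag{1}$$

*All targets.* Suppose that $T^{\mathcal C}_{\sigma_D}$ has an $r$-skeleton with $r=L+G$. For each leaf, choose a concept $c_{w,y}$ that produces it. Describe the leaf by $y$ and by the record of the addresses of the instances at its $r$ forks.

This description lets us descend the skeleton to that leaf. Between forks the path is forced, and at a fork the label is determined by $y$ and the relation of the current address. Hence $2^r\le2^L(r+1)^J$, contradicting (1).

*Late targets.* Consider an auxiliary predictor that knows $w$. In each group $\gamma$, it predicts 0 until a foreign instance of that group is labeled 1. This reveals $y_\gamma$, and it predicts correctly in the group from then on.

It errs on at most one foreign instance per group. In a covered group it never errs on an own instance, because the value $y_\gamma$ is tested. For late $w$, it therefore makes at most $G+t\cdot(G/t)=2G$ mistakes.

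A group has only $t$ own instances. Its first positive foreign instance, if there is one, is thus among its first $t+1$ positive instances. Consequently each prediction is determined by the labels so far, the relation of the current address, and the relations of those of the group's first $t+1$ positive instances that have already appeared.

Suppose now that the tree of label strings of late targets on $\sigma_D$ has an $r$-skeleton with $r=8G$. For each leaf, choose a late concept that produces it. List, in order of appearance, the instances at its forks together with the first $t+1$ positive instances of every group. This list has length at most $(t+9)G$. Describe the leaf by the record of the addresses in the list and by the subset of $[r]$ indicating the forks at which the auxiliary predictor errs.

Again the description determines the leaf. As we descend, we recognize the members of the list when we reach them, and we compute their relations from the record. Away from forks, the skeleton supplies the label. At a fork, we compute the auxiliary prediction and reverse it if a mistake is indicated. By (1),

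$$2^{8G}\le\big((t+9)G+1\big)^J\binom{8G}{\le2G}<2^G\cdot2^{20G/3}<2^{8G},$$

a contradiction. ■

**Proof of Theorem 4:** The off-line learner treats $\sigma_P$ and $\sigma_D$ separately. On each, it simulates both algorithms of the corresponding lemma. It follows the second algorithm until that algorithm exceeds its stated bound, and follows the first from then on.

If the target address is early, there is no switch on $\sigma_P$. If it is late, there is no switch on $\sigma_D$. In either case the term $L$ is paid at most once, and so

$$M_{\text{worst}}(\mathcal C)\le L+9G+3G\log(2et)+1=L\left(1+O\!\left(\frac{\log t}t\right)\right).$$

This bound is independent of $W$.

Fix $t$ so large that the last factor is at most $1+\eta/4$ for all admissible $G$. Given $k$, take the largest admissible $G$ with $(1+\eta/4)L\le k$. For large $k$,

$$L\ge\frac k{1+\eta/4}-t2^{tJ}\ge(1-\eta/2)k.$$

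Given $n$, take the largest $W$ with $(L+2)W^L\le n$, and pad the domain with instances on which every concept is 0. Since $L\le k$, we have $W>2Ln^{1/(2k)}+1$ for large $n$. Lemma 6 completes the proof. ■

## 6. Discussion

An off-line learner may need nearly the entire ordering in order to be ready for every target. Yet any single run can be carried out with $O(k^2)$ bits about the ordering, at the price of a factor of $2+o(1)$ over the worst-sequence bound $k$. This factor cannot be lowered by any number of questions that is independent of $n$.

Two dependencies on $k$ remain open. For a fixed factor in $[1,2)$ and large $k$, the number of questions needed lies between $(\log n)/(2k)$ and $O(k^2\log n)$ once $n$ is large. Also, the constant $\delta_k$ of Corollary 1 decreases very quickly with $k$, and we do not know its true order. Finally, our bounds concern deterministic learners, and we have not determined what replaces the factor 2 when predictions may be randomized.
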